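# The Sharp Constant in the Amortized Recourse of Online MST

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online MST problem with recourse, the nodes of a metric space arrive one at a time, and a cheap spanning tree has to be maintained with few edge insertions. Megow, Skutella, Verschae, and Wiese obtained a $(1+\varepsilon)$-competitive algorithm with $O(\frac1\varepsilon\log\frac1\varepsilon)$ amortized insertions per node. Gu, Gupta, and Kumar lowered this to $\frac{\ln 4}{\varepsilon}+O(1)$, which is optimal up to a constant factor.

We improve their bound and determine the optimal leading term as $\varepsilon\to0$. For deterministic algorithms, an amortized budget of $\frac{\ln 2+o(1)}{\varepsilon}$ is necessary and sufficient. For randomized algorithms whose expected cost is measured against an oblivious adversary, the answer is $\frac{\ln 2+o(1)}{2\varepsilon}$.

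In Euclidean space of unbounded dimension, both constants are halved, again with matching lower bounds. In any infinite-dimensional normed space, the optimal randomized budget is $\frac{\ln\kappa+o(1)}{2\varepsilon}$, where $\kappa$ is the finite Kottman constant of the space.

## 1 Introduction

The *online Minimum Spanning Tree* (MST) problem asks for a cheap tree on a set of points that grows over time. Each iteration reveals a node and its distances to the earlier nodes. If edges can never be removed, the best competitive ratio after $t$ iterations is $\Theta(\log t)$ [8]. If the tree may be rebuilt freely, it can be kept optimal, but almost all of its edges may then change in every iteration.

The *online MST problem with recourse* concerns the range between these extremes. An algorithm has *amortized budget* $k$ if, for every $t$, it inserts at most $kt$ edges during the first $t$ iterations. How small can $k$ be if the tree must always cost at most $1+\varepsilon$ times the current optimum? The order of growth is known to be $1/\varepsilon$. We determine the answer up to a factor $1+o(1)$.

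**Related Work.** Imase and Waxman [8] introduced the model and gave a 2-competitive algorithm with amortized budget $O(\sqrt t)$. Megow, Skutella, Verschae, and Wiese [11] were the first to achieve a constant amortized budget. Their main theorem gives ratio $1+\varepsilon$ with amortized budget $O(\frac1\varepsilon\log\frac1\varepsilon)$. They also showed a lower bound of $\Omega(\frac1\varepsilon)$; see also [12].

The closest result to ours is due to Gu, Gupta, and Kumar [5, Theorem 1.2]. They showed that the greedy algorithm performing all $(1+\varepsilon)$-improving swaps makes at most $t\log_{1+\varepsilon}4$ swaps in $t$ iterations. The resulting budget $\frac{\ln4}{\varepsilon}+O(1)$ is, to our knowledge, the best previous bound for deterministic or randomized algorithms.

Other work bounds the changes in each single iteration, or allows nodes to leave. One swap per iteration suffices for a constant ratio [5], and deletions are treated in [6, 9]. Recently, Maharjan, Bhattarai, Sharma, and Kulkarni [10] obtained ratio $2+\varepsilon$ against the optimal Steiner tree with $O(1/\varepsilon)$ swaps per arrival, as well as a fully dynamic algorithm with constant worst-case recourse. These results concern a different regime: no constant non-amortized budget gives a ratio below 2 against the MST [11].

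**Our Contribution.** Let $k(\varepsilon)$ be the infimum of the amortized budgets of $(1+\varepsilon)$-competitive algorithms. For randomized algorithms, the ratio refers to the expected cost on each fixed input. The table shows the behavior of $\varepsilon\,k(\varepsilon)$ as $\varepsilon\to0$. In comparison, the bound of [5] is $\ln 4$.

| Instances | Deterministic | Randomized |
|---|---|---|
| all metrics | $\ln 2$ | $\frac12\ln 2$ |
| Euclidean, unbounded dimension | $\frac12\ln 2$ | $\frac14\ln 2$ |
| normed space $X$ | at most $\ln\kappa(X)$ | $\frac12\ln\kappa(X)$ |

Here $\kappa(X)\in[1,2]$ is a packing constant of the unit ball, defined in Sect. 5. Every entry except the one marked "at most" is an exact limit. For general metrics, our upper and lower bounds on $k(\varepsilon)$ differ by $O(\varepsilon^{-1/2}\log^{3/2}\frac1\varepsilon)$.

All upper bounds come from one algorithm, presented in Sect. 3. It rounds costs to a geometric scale and keeps an MST for the rounded costs, preferring old edges. These ingredients are familiar. Geometric levels appear in [5, 6, 9], a preference for old edges appears in [6], and randomly shifting a geometric scale is standard [3].

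What is new is the analysis. The arguments in [5, 11] charge swaps to the decrease of a product of edge costs. This does not distinguish one large improvement from many small ones. We instead count the inserted edges level by level. A node can be charged at many levels only if it shares a ball with many other nodes. Once the scale has doubled, these nodes act as a single node. Up to lower-order terms, each node therefore pays only for the levels within one factor of 2.

Sect. 4 contains the lower bounds. As in [11, 12], the instances present nodes that come ever closer to many old nodes. To gain a further factor 2 against deterministic algorithms, our adversary adapts each distance to the past decisions of the algorithm. Sect. 5 treats Euclidean and normed spaces.

## 2 Problem Definitions

We use the model of [11]. Node $v_t$ arrives in iteration $t=0,1,\dots$, and $G_t$ is the complete graph on $V_t=\{v_0,\dots,v_t\}$. The edge costs $c$, also called distances, form a metric. An edge is *revealed* when its second endpoint arrives. We assume that distinct nodes have positive distance. This is no restriction, since a copy of an earlier node can be attached by an edge of cost zero and then ignored.

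An online algorithm outputs a spanning tree $T_t$ of $G_t$ in iteration $t$. Let $\mathrm{OPT}_t$ be the cost of an MST of $G_t$. The algorithm is *$\alpha$-competitive* with *amortized budget* $k$ if, on every instance and for every $t$,
$$c(T_t)\le\alpha\,\mathrm{OPT}_t\qquad\text{and}\qquad\sum_{t'=1}^{t}|T_{t'}\setminus T_{t'-1}|\le kt .$$
For a randomized algorithm, the instance is fixed in advance and both left-hand sides are replaced by their expectations. Our randomized algorithm meets its budget for every outcome of its random choice.

Let $\sigma\in[1,2]$, and let $D\ge1$ be an integer. We call a metric space *$(\sigma,D)$-bounded* if, for every $r>0$, no closed ball of radius $r$ contains more than $D$ points with pairwise distances greater than $\sigma r$. This property passes to subspaces. By the triangle inequality, every metric space is $(2,1)$-bounded.

All constants hidden in $O(\cdot)$ are absolute.

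## 3 An Algorithm with Asymptotically Optimal Budget

The algorithm has a base $q=1+\delta$ with $0<\delta\le\frac14$ and a shift $u\in[0,1)$.

> **Algorithm Round-and-Keep**
>
> The *level* of an edge $e$ is $\mathrm{lev}(e):=\lceil\log_q c(e)+u\rceil$. Order the edges by level, then by the iteration in which they are revealed, and then by the index of their older endpoint. Denote this order by $\prec$.
>
> In iteration $t$, return the tree $T_t$ that Kruskal's algorithm computes on $G_t$ when it scans the edges in the order $\prec$.

**Competitive Analysis.** The only loss comes from rounding, and a random shift halves it.

**Lemma 1.** *For every $u$ we have $c(T_t)\le(1+\delta)\mathrm{OPT}_t$. If $u$ is uniform in $[0,1)$, then $\mathbb E[c(T_t)]\le(1+\delta/2)\mathrm{OPT}_t$.*

*Proof.* Put $\hat c(e):=q^{\mathrm{lev}(e)-u}$, so that $c(e)\le\hat c(e)<q\,c(e)$. The tree $T_t$ is an MST for $\hat c$. Hence $c(T_t)\le\hat c(T_t)\le\hat c(T^*)$, where $T^*$ is a fixed MST of $G_t$ for $c$. This gives the first claim.

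For uniform $u$, the value $\log_q(\hat c(e)/c(e))$ is uniform in $[0,1)$. By convexity, $\mathbb E[\hat c(e)]=c(e)\int_0^1q^x\,dx\le\frac{1+q}2c(e)$. This gives the second claim. □

**Amortized Budget Bound.** Fix a finite $(\sigma,D)$-bounded instance. After multiplying all costs by $q^u$, we may assume $u=0$. An edge of level $i$ then has cost in $(q^{i-1},q^i]$.

An edge $e$ of $G_t$ belongs to $T_t$ if and only if its endpoints are not joined in $G_t$ by a walk of edges preceding $e$. Once such a walk exists, it exists forever. So an edge can be inserted only in the iteration in which it is revealed. Let $H$ be the union of all trees $T_t$, and let $H[U]$ be the set of its edges with both endpoints in $U$. The number of insertions up to iteration $t$ is then $|H[V_t]|$.

We need two tools. Call $y$ an *$i$-proxy* of $x$ if there is a walk from $x$ to $y$, possibly without edges, whose edges cost at most $q^{i-1}$ and whose nodes arrive no later than $x$.

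**Lemma 2.** *Let $F\subseteq H$ be a set of edges of level $i$. Let $\varphi$ assign an $i$-proxy to each endpoint of an edge in $F$. Then the multigraph with one edge $\varphi(x)\varphi(y)$ for each $xy\in F$ is a forest. In particular, it has no loops or parallel edges.*

*Proof.* Suppose that it has a cycle. Among the edges of $F$ that form the cycle, let $e$ be the last under $\prec$, and let $t$ be the iteration in which $e$ is revealed. The other edges have the same level as $e$, so they are revealed by iteration $t$. Consequently, the walks from all the endpoints to their proxies lie in $G_t$. These walks use only edges of level less than $i$.

Together with the other edges of the cycle, the walks join the endpoints of $e$ in $G_t$ by edges preceding $e$. Thus $e\notin H$, a contradiction. □

The second tool is a packing argument in the style of the size bounds for net-trees [7]. It uses the farthest-first traversal [4].

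**Lemma 3.** *Let $Y$ be a set of nodes, let $b\ge1$ and $Q>1$, and let $r_w=r_0Q^w>0$ for $w\in\mathbb Z$. For each $w$, let $Y_w\subseteq Y$ have pairwise distances greater than $r_w$. Suppose that each node of $Y_w$ is within distance $br_w$ of another node of $Y_w$. Then*
$$\sum_w|Y_w|\le2|Y|\bigl(1+\log_Q(4b+4)\bigr).$$

*Proof.* List $Y$ by starting anywhere and repeatedly appending a node farthest from those already listed. Let $\rho(y)$ be the distance from $y$ to the set of its predecessors, with $\rho=\infty$ for the first node. Distinct nodes satisfy $c(yy')\ge\min\{\rho(y),\rho(y')\}$. Moreover, for each $a>0$, every node is within distance $a$ of a node with $\rho>a$.

Fix $w$ and write $r=r_w$. Map each node of $Y_w$ to a node with $\rho>r/2$ at distance at most $r/2$. This map is injective. Each node of its image $Y'$ has a *partner*, that is, another node of $Y'$ within distance $(b+1)r$.

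Call $y\in Y'$ *large* if $\rho(y)>2(b+1)r$. Large nodes are more than $2(b+1)r$ apart, so their partners are distinct and not large. Hence at least $|Y_w|/2$ nodes satisfy $r_w/2<\rho(y)\le2(b+1)r_w$. A fixed node satisfies this for at most $1+\log_Q(4b+4)$ values of $w$. □

Now fix a set $U$ of $n$ nodes. We bound $|H[U]|$, and we consider only nodes of $U$ and edges of $H[U]$. Put $L:=\lfloor\log_q2\rfloor$, so that $L\ge3$, $L=\Theta(1/\delta)$, and $q^L\le2$. Let $m\in\{1,\dots,L\}$ be a parameter, and let $J\ge0$ be the largest integer with $2^Jm\le L$.

For $0\le j\le J$, a *$j$-window* is a set of levels
$$W=\{(w-1)2^jm+1,\dots,w2^jm\},\qquad w\in\mathbb Z .$$
Its *top* is $\tau(W):=w2^jm$. Each $(j+1)$-window consists of two $j$-windows, its lower and upper half. A *$W$-ball* is the set of nodes within distance $q^{\tau(W)+1}$ of some node.

For the analysis, we assign nodes to windows by means of the following operation. To *process* a $j$-window $W$ with a pool $P$ of nodes, repeat this step as long as possible: choose a $W$-ball containing at least $2^j$ nodes of $P$, remove these nodes from $P$, declare them a *$j$-group*, and assign them to $W$. The nodes that remain in $P$ at the end are *late for $W$*. By construction,
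$$\text{every $W$-ball contains fewer than $2^j$ nodes that are late for $W$.}\tag{1}$$

The assignment is built from the top down.

1. Start with the pool $U$. Process, in increasing order, all $J$-windows that contain the level of an edge. Pass the remaining pool from each window to the next. Nodes left at the end receive no window.
2. For $j=J-1,\dots,0$, consider each $(j+1)$-window to which nodes are assigned. Process its lower half with these nodes as the pool. Assign the remaining ones to its upper half.

No node is late for a window that is not processed. For each $j$, the $j$-groups are disjoint, so there are at most $n/2^j$ of them.

An edge is *early* if one of its endpoints is late for a window containing the level of the edge. All other edges are *regular*. We count the two kinds separately.

**Lemma 4.** *There are $O\bigl(n(J+1)\frac{L\log L}{m}\bigr)$ early edges.*

*Proof.* Fix $j$ and a $j$-window $W$. Put $R:=q^{\tau(W)}$ and $r_W:=\delta R/8$. Call an edge a *$W$-edge* if its level lies in $W$. Since $2^jm\le L$, every $i\in W$ satisfies $q^{i-1}\ge R/2$. So $W$-edges have cost in $(R/2,R]$.

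Choose a maximal set of *centers* in $U$ with pairwise distances greater than $r_W$, and attach every node to a nearest center. This partitions $U$ into *cells* of radius at most $r_W$ and diameter at most $\delta R/4$. Let $Y_W$ be the set of centers whose cell contains an endpoint of a $W$-edge.

The endpoints of a $W$-edge lie in different cells, whose centers are within distance $2R=(16/\delta)r_W$ of each other. Lemma 3 with $Q=q^{2^jm}$ and $b=16/\delta$ therefore yields
$$\sum_{j\text{-windows }W}|Y_W|=O\Bigl(\frac{nL\log L}{2^jm}\Bigr).\tag{2}$$

We claim that at most two $W$-edges join a given node $x$ to a given cell. The costs of such edges exceed $R/2$ and differ by at most $\delta R/4$. Their ratios are thus less than $q$, so they occupy at most two levels. Suppose that two of them, $xy$ and $xy'$, have the same level $i$, where $y$ arrives before $y'$. Then $c(yy')\le\delta R/4\le q^{i-1}$, so $y$ is an $i$-proxy of $y'$. Mapping $y'$ to $y$ creates parallel edges, contrary to Lemma 2. This proves the claim.

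Now let $xy$ be a $W$-edge with $x$ late for $W$. The center of the cell of $y$ belongs to $Y_W$, and its distance from $x$ is at most $R+r_W\le qR$. By (1), each center admits fewer than $2^j$ such nodes $x$. So there are at most $2^{j+1}|Y_W|$ such edges. Summing over $W$ by (2), and then over $j$, proves the lemma. □

**Lemma 5.** *There are at most $n\log_q\sigma+O\bigl(n(J+1)Dm\bigr)$ regular edges.*

*Proof.* For a node $x$ that receives windows, let $\tau_j(x)$ be the top of its $j$-window. These windows are nested, so $\tau_0(x)\le\dots\le\tau_J(x)$.

Let $x$ be an endpoint of a regular edge of level $i$. As $x$ is not late for the $J$-window containing $i$, it is assigned to that window or to a lower one. The same holds for every $j<J$, by downward induction. Indeed, if $i$ lies in the lower half of the $(j+1)$-window of $x$, then $x$ is not late for this half and is therefore assigned to it. We conclude that
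$$\tau_j(x)<i+2^jm\qquad\text{for all }0\le j\le J.\tag{3}$$

*Anchors.* Consider a $j$-group formed for a window $W$. Scan it in order of arrival, and declare a node an *anchor* if its distance to each earlier anchor of the group exceeds $\sigma q^{\tau(W)+1}$. The group lies in a $W$-ball, so it has at most $D$ anchors. Each member $x$ has an anchor $a_j(x)$ that arrives no later than $x$ and lies within distance $\sigma q^{\tau(W)+1}$ of $x$. With
$$\Lambda:=\lceil\log_q\sigma\rceil+2,$$
the node $a_j(x)$ is an $i$-proxy of $x$ whenever $i\ge\tau(W)+\Lambda$.

Let $Z$ be the set of anchors of $J$-groups. Since $2^Jm>L/2$, we have $|Z|\le Dn/2^J\le2Dmn/L$. For each level $i$, obtain $Z_i\subseteq Z$ by scanning $Z$ in order of arrival and keeping a node if its distance to each node kept so far exceeds $q^{i-1}$.

*Contraction.* For each endpoint $x$ of a regular edge of level $i$, we define an $i$-proxy $\varphi_i(x)$. Exactly one of the following cases applies.

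- (a) If $i<\tau_0(x)+\Lambda$, put $\varphi_i(x):=x$.
- (b) If $\tau_j(x)+\Lambda\le i<\tau_{j+1}(x)+\Lambda$ for some $j<J$, then the $j$-window of $x$ is a lower half. Hence $x$ belongs to a $j$-group. Put $\varphi_i(x):=a_j(x)$.
- (c) If $i\ge\tau_J(x)+\Lambda$, let $\varphi_i(x)$ be a node of $Z_i$ that arrives no later than $a_J(x)$ and is within distance $q^{i-1}$ of it.

By Lemma 2, $\varphi_i$ turns the regular edges of level $i$ into a forest $F_i$ with the same number of edges. Its nodes lie in $A_i\cup Z_i$, where $A_i$ is the set of images arising in cases (a) and (b).

By (3), case (a) occurs for $x$ only if $\tau_0(x)-m<i<\tau_0(x)+\Lambda$. In case (b), a given $j$-group contributes at most $D$ anchors to each of at most $2^jm$ levels. Therefore
$$\sum_i|A_i|\le n(\Lambda+m)+\sum_{j<J}\frac n{2^j}\,D\,2^jm=n(\Lambda+m+JDm).\tag{4}$$

*The remaining nodes.* Let $Z_i^\circ$ consist of those nodes of $Z_i$ that are within distance $19q^i$ of another node of $Z_i$. Lemma 3 with $r_i=q^{i-1}$, $Q=q$, and $b=24$ gives
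$$\sum_i|Z_i^\circ|=O(L|Z|)=O(nDm).\tag{5}$$

For each endpoint $x$ as above, (3) shows that $a_J(x)$ is within distance $2q^{i+2^Jm}\le4q^i$ of $x$. Also, $\varphi_i(x)$ is within distance $2q^i$ of $x$. Thus every node of $F_i$ is within distance $7q^i$ of $Z_i$, and adjacent nodes of $F_i$ are within distance $5q^i$ of each other.

Suppose that $z\in Z_i$ is joined by a path in $F_i$ to another node of $Z_i$. Label each node of this path with a nearest node of $Z_i$. The first change of label exhibits a node $z'\in Z_i\setminus\{z\}$ with $c(zz')\le(7+5+7)q^i$. Hence $z\in Z_i^\circ$.

It follows that each tree of $F_i$ has at most one node outside $A_i\cup Z_i^\circ$. So $F_i$ has at most $|A_i|+|Z_i^\circ|$ edges, and the lemma follows from (4) and (5). □

Balancing the two counts bounds the number of insertions within every set of nodes, not only within the prefixes $V_t$.

**Proposition 1.** *For $D\le L$ there is a number*
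$$k=\frac{\ln\sigma}{\delta}+O\Bigl(\sqrt{D/\delta}\,\log^{3/2}\frac1\delta\Bigr)$$
*such that $|H[U]|\le k(|U|-1)$ for every $(\sigma,D)$-bounded instance, every shift $u$, and every nonempty set $U$ of nodes. In particular, Round-and-Keep has amortized budget $k$ on these instances.*

*Proof.* Choose $m:=\lceil\sqrt{L\ln L/D}\,\rceil\le L$. We have $J=O(\log L)$ and $\log_q\sigma\le\frac{\ln\sigma}\delta+1$. Lemmas 4 and 5 thus give $|H[U]|\le Bn$, where $B=\frac{\ln\sigma}{\delta}+O(\sqrt{DL}\log^{3/2}L)$.

Put $k:=B+1$. If $n\ge k$, then $Bn\le k(n-1)$. If $n<k$, then $|H[U]|\le\binom n2\le k(n-1)$. For the last claim, take $U=V_t$. □

We apply Lemma 1 and Proposition 1 with $(\sigma,D)=(2,1)$. Choosing $\delta=\varepsilon$ with $u=0$, or $\delta=2\varepsilon$ with a uniform shift, gives our main result.

**Theorem 1.** *Let $0<\varepsilon\le\frac18$. The online MST problem in arbitrary metrics has*

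1. *a deterministic $(1+\varepsilon)$-competitive algorithm with amortized budget $\frac{\ln2}{\varepsilon}+O(\varepsilon^{-1/2}\log^{3/2}\frac1\varepsilon)$, and*
2. *a randomized $(1+\varepsilon)$-competitive algorithm with amortized budget $\frac{\ln2}{2\varepsilon}+O(\varepsilon^{-1/2}\log^{3/2}\frac1\varepsilon)$.*

## 4 Matching Lower Bounds

Both constructions begin with $n$ nodes called *clients*. They are followed by $M$ *rounds*, each of which presents one node called a *hub*. The hubs approach all clients simultaneously.

### 4.1 Deterministic Algorithms

We first isolate the freedom that the adversary needs, so that the argument can be reused in Sect. 5. Let $s\in(1,2]$ and $0<\gamma\le\eta<\frac{s-1}2$. An *$(s,\eta,\gamma)$-frame* in a metric space consists of $n$ clients at pairwise distance $s$ and a family of hubs at pairwise distance at most 1, with the following property. For every $f\in[1+\eta,s-\eta]$ and every $b\in[f,f+\gamma]^n$, some hub has distance $b_i$ from client $i$ for all $i$.

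The adversary slowly lowers a *floor* $f$. It offers each client an edge that is only slightly better than the best edge this client has used. The offered gain grows with the distance between that best cost and the floor. This keeps the algorithm from profiting by serving some clients much more often than others.

**Lemma 6.** *Let $\theta\in(0,1)$, let $\gamma=4\varepsilon/\theta$, and let $M\ge1$ be an integer. Suppose that a metric space contains an $(s,\eta,\gamma)$-frame with $n$ clients. Then every deterministic $(1+\varepsilon)$-competitive algorithm for this space inserts at least*
$$\frac n\varepsilon\Bigl(1-\theta-\gamma-\frac Mn-\frac1{\varepsilon M}\Bigr)\ln\frac{s-\eta}{1+\eta}$$
*edges on some instance with $n+M$ nodes.*

*Proof.* Put $\xi:=\gamma+\frac Mn+\frac1{\varepsilon M}$. We may assume $\theta+\xi<1$. Let $f_0>\dots>f_M$ be the geometric progression from $s-\eta$ to $1+\eta$. Write $f_{j-1}=(1+\beta)f_j$, so that $\beta M\ge\ln(f_0/f_M)$.

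Put $a_{i,0}:=s$. For round $j$, define $z_{ij}:=a_{i,j-1}-f_j$. The adversary presents a hub whose distance from client $i$ is
$$b_{ij}:=f_j+(1-\theta)\min\{z_{ij},\gamma\}=\theta f_j+(1-\theta)\min\{a_{i,j-1},f_j+\gamma\}.$$
After the algorithm has answered, let $a_{ij}$ be the minimum of $a_{i,j-1}$ and the costs of the current tree edges at client $i$.

This is well defined by induction on $j$. If $z_{ij}>0$, then $b_{ij}\in(f_j,f_j+\gamma]$, so the hub exists. The second formula shows that $b_{ij}$ strictly decreases with $j$. Since $f_j+\gamma\le s$, every edge at client $i$ revealed so far costs at least $b_{ij}$. Hence $a_{ij}\ge b_{ij}>f_j$, which gives $z_{i,j+1}>0$.

Let $K$ be the number of pairs $(i,j)$ with $a_{ij}<a_{i,j-1}$. For each such pair, the algorithm inserts an edge between client $i$ and a hub in round $j$. It therefore suffices to bound $K$ from below.

*The clients stay close to the floor on average.* Let $\mu_j\le M$ be the cost of an MST of the first $j$ hubs. After round $j$, root the tree of the algorithm at the first hub. The parent edge of client $i$ costs at least $a_{ij}$.

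The parent edges of the hubs cost at least $\mu_j$ in total. To see this, join each non-root hub directly to the first hub above it on its path to the root. This gives a spanning tree of the hubs and increases no cost, because hub–hub edges cost at most 1 and client–hub edges cost more than 1.

The optimum is at most $\sum_ib_{ij}+\mu_j$. Competitiveness thus implies
$$\sum_i(a_{ij}-b_{ij})\le\varepsilon(nf_j+n\gamma+M).$$
Put $w_{ij}:=\theta z_{ij}/(\varepsilon f_j)$. Using $\theta z_{ij}\le a_{i,j-1}-b_{ij}$ and $f_j\ge1$, we obtain
$$\sum_iw_{ij}\le n+n\gamma+M+\frac1\varepsilon\sum_i(a_{i,j-1}-a_{ij}).$$
Since $a_{i,0}-a_{i,M}\le1$, summation over $j$ gives
$$\sum_{i,j}w_{ij}\le nM(1+\xi).\tag{6}$$

*Staying close requires many insertions.* Let $\psi(z):=\ln\min\{z,\gamma\}$. The potential of client $i$ after round $j$ is $\psi(a_{ij}-f_j)$. Initially it has its maximum possible value $\ln\gamma$, because $s-f_0=\eta\ge\gamma$.

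We split round $j$ into two steps. First the floor drops. This raises the potential by
$$\psi(z_{ij})-\psi(z_{ij}-\beta f_j)\ge\frac{\beta\theta}\varepsilon(2-w_{ij}).\tag{7}$$
Indeed, if $z_{ij}\le\gamma$, the left side is at least $\beta f_j/z_{ij}=\beta\theta/(\varepsilon w_{ij})$, and $1/w\ge2-w$ for all $w>0$. If $z_{ij}>\gamma$, the left side is nonnegative, while $w_{ij}>4/f_j\ge2$.

Then the algorithm moves. The potential changes only if $a_{ij}<a_{i,j-1}$. As $a_{ij}-f_j\ge(1-\theta)\min\{z_{ij},\gamma\}$, it then falls by at most $-\ln(1-\theta)\le\frac\theta{1-\theta}$.

No potential ends above its initial value. So (6) and (7) yield
$$\frac{\theta}{1-\theta}K\ge\frac{\beta\theta}{\varepsilon}\,nM(1-\xi).$$
Hence $K\ge\frac n\varepsilon(1-\theta-\xi)\ln(f_0/f_M)$. □

**Theorem 2.** *As $\varepsilon\to0$, every deterministic $(1+\varepsilon)$-competitive algorithm for arbitrary metrics needs amortized budget at least $\frac{\ln2}\varepsilon-O(\varepsilon^{-1/2})$.*

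*Proof.* Frames with $s=2$ exist for every $n$: give each hub its prescribed distances to the clients, and place distinct hubs at distance 1. All distances lie in $[1,2]$, so they form a metric.

Apply Lemma 6 with $\theta=\sqrt\varepsilon$, $\eta=\gamma=4\sqrt\varepsilon$, $M=\lceil\varepsilon^{-3/2}\rceil$, and any $n\ge M/\sqrt\varepsilon$. The algorithm inserts at least $\frac n\varepsilon(\ln2-O(\sqrt\varepsilon))$ edges in at most $(1+\sqrt\varepsilon)n$ iterations. □

### 4.2 Randomized Algorithms

Against randomized algorithms, we let the hubs approach all clients at the same speed. For $s\in(1,2]$ and an integer $M\ge2$, an *$(s,M)$-approach* is an instance with $n=M^2$ clients at pairwise distance at least $s$, followed by $M$ hubs at pairwise distance at most 1. The distance from hub $j$ to each client must differ from $r_j:=s^{1-j/M}$ by at most $1/M$.

**Lemma 7.** *Let $0<\varepsilon\le1$. If a class of instances contains an $(s,M)$-approach for every $M\ge2$, then every randomized $(1+\varepsilon)$-competitive algorithm for this class needs amortized budget at least $\frac{\ln s}{2\varepsilon}$.*

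*Proof.* Let $p_{ij}$ be the largest index of a hub that has been a tree neighbor of client $i$ by the end of round $j$. Put $p_{ij}=0$ if there is none, and put $r_0=s$. Root the tree after round $j$ at a hub. The parent edge of client $i$ costs at least
$$r_{p_{ij}}-\frac1M\ge r_j\Bigl(1+(j-p_{ij})\frac{\ln s}M\Bigr)-\frac1M .$$
The optimum is at most $n(r_j+\frac1M)+M=n(r_j+\frac2M)$. Competitiveness and $r_j\ge1$ give
$$\frac{\ln s}M\;\mathbb E\Bigl[\sum_i(j-p_{ij})\Bigr]\le n\Bigl(\varepsilon+\frac5M\Bigr).\tag{8}$$

Let $k_i$ be the number of insertions of edges between client $i$ and hubs. The rounds split into at most $k_i+1$ intervals on which $p_{ij}$ is constant. An interval of length $\ell$ contributes at least $\ell(\ell-1)/2$ to $\sum_j(j-p_{ij})$. By the Cauchy–Schwarz inequality,
$$\sum_j(j-p_{ij})\ge\frac{M^2}{2(k_i+1)}-\frac M2 .$$

Let $\bar k:=\frac1n\sum_i\mathbb E[k_i]$. Summing (8) over $j$ and applying Jensen's inequality, we get
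$$\frac{\ln s}{2(\bar k+1)}\le\varepsilon+\frac6M .$$
The algorithm also inserts at least $n-1$ edges before the first hub arrives. So it makes at least $n(\bar k+1)-1$ expected insertions in $n+M-1$ iterations. The claim follows as $M\to\infty$. □

A $(2,M)$-approach is obtained by giving client–client edges cost 2, hub–hub edges cost 1, and edges between clients and hub $j$ cost $r_j$. All these costs lie in $[1,2]$. Lemma 7 therefore yields the following bound.

**Theorem 3.** *For $0<\varepsilon\le1$, every randomized $(1+\varepsilon)$-competitive algorithm for arbitrary metrics needs amortized budget at least $\frac{\ln2}{2\varepsilon}$.*

## 5 Applications to Euclidean and Normed Spaces

The number 2 in $\ln2$ is the largest possible ratio between the mutual distances of many points and the radius of a ball containing them. Round-and-Keep benefits from a smaller ratio without having to know it. For a real normed space $X$, define
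$$\kappa(X):=\inf\{\sigma\in[1,2]: X\text{ is $(\sigma,D)$-bounded for some }D\}.$$
In finite dimension, $\kappa(X)=1$. In infinite dimension, $\kappa(X)$ is the *finite Kottman constant* [1, 2]: the supremum of the separations of arbitrarily large finite subsets of the unit ball.

**Theorem 4.** *Fix a normed space $X$, and let $\varepsilon\to0$. For instances in $X$, the optimal amortized budget of randomized $(1+\varepsilon)$-competitive algorithms is $\frac{\ln\kappa(X)+o(1)}{2\varepsilon}$. There is also a deterministic $(1+\varepsilon)$-competitive algorithm with amortized budget $\frac{\ln\kappa(X)+o(1)}{\varepsilon}$.*

*Proof.* For the upper bounds, fix $\sigma$ and $D$ such that $X$ is $(\sigma,D)$-bounded. For small $\varepsilon$ we have $D\le L$. Lemma 1 and Proposition 1 then give the budgets $\frac{\ln\sigma+o(1)}{2\varepsilon}$ and $\frac{\ln\sigma+o(1)}{\varepsilon}$. Here $\sigma$ can be chosen arbitrarily close to $\kappa(X)$.

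The lower bound is trivial if $\kappa(X)=1$. Otherwise, by Lemma 7, it suffices to find an $(s,M)$-approach in $X$ for all $1<s<\kappa(X)$ and $M\ge2$.

For every $N$, the unit ball contains points $x_0,\dots,x_N$ with pairwise distances greater than $s$. For $i\ge1$, define $g_i(\lambda):=\|\lambda x_0-x_i\|$ on $[0,1]$. These functions are 1-Lipschitz with values in $[0,2]$, and the set of all such functions is totally bounded in the supremum norm. If $N$ is large enough, we may therefore renumber so that $g_1,\dots,g_{M^2}$ are within $1/M$ of each other.

Since $g_1(0)\le1$ and $g_1(1)>s$, there are $\lambda_1,\dots,\lambda_M\in[0,1]$ with $g_1(\lambda_j)=r_j$. The clients $x_1,\dots,x_{M^2}$ and the hubs $\lambda_jx_0$ form an $(s,M)$-approach. □

In Euclidean space we can also determine the deterministic constant.

**Theorem 5.** *Consider instances in Euclidean space of unrestricted dimension, and let $\varepsilon\to0$. The optimal amortized budgets $k_{\rm det}$ and $k_{\rm rand}$ of deterministic and randomized $(1+\varepsilon)$-competitive algorithms satisfy*
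$$\frac{\ln2}{2\varepsilon}-O(\varepsilon^{-4/5})\le k_{\rm det}\le\frac{\ln2}{2\varepsilon}+O\bigl(\varepsilon^{-2/3}\log^{3/2}\tfrac1\varepsilon\bigr),$$
$$\frac{\ln2}{4\varepsilon}\le k_{\rm rand}\le\frac{\ln2}{4\varepsilon}+O\bigl(\varepsilon^{-2/3}\log^{3/2}\tfrac1\varepsilon\bigr).$$

*Proof.* Any $N$ vectors of norm at most $r$ satisfy
$$\sum_{i<j}\|x_i-x_j\|^2\le N\sum_i\|x_i\|^2\le N^2r^2 .$$
Taking $N=D+1$ shows that Euclidean space is $(\sqrt{2+2/D},D)$-bounded for every $D$. We have $\ln\sqrt{2+2/D}\le\frac{\ln2}2+\frac1{2D}$. Both upper bounds now follow from Lemma 1 and Proposition 1 with $D=\lceil L^{1/3}\rceil$.

Orthonormal vectors show that $\kappa(\ell_2)\ge\sqrt2$. So the proof of Theorem 4 provides Euclidean $(s,M)$-approaches for all $1<s<\sqrt2$. Lemma 7 gives the lower bound on $k_{\rm rand}$.

For the lower bound on $k_{\rm det}$, we construct a $(\sqrt2,\eta,\gamma)$-frame whenever $\gamma\le\eta<\frac{\sqrt2-1}2$ and $n\gamma^2\le\eta$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and take $e_1,\dots,e_n$ as clients. Given $f$ and $b$, define the hub $h$ by
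$$h_i:=\frac{f^2-b_i^2}2\in[-\sqrt2\,\gamma,0]\quad(1\le i\le n),\qquad h_0:=\Bigl(f^2-1-\sum_{i=1}^nh_i^2\Bigr)^{1/2}.$$
The square root exists because $\sum_{i\ge1}h_i^2\le2n\gamma^2\le2\eta\le f^2-1$. We have $\|h\|^2=f^2-1$, and hence $\|h-e_i\|^2=f^2-2h_i=b_i^2$. The squared distance between two hubs is at most
$$\bigl((\sqrt2-\eta)^2-1\bigr)+2n\gamma^2\le1-(2\sqrt2-2)\eta+\eta^2\le1 .$$
So this is a frame.

Finally, apply Lemma 6 with
$$\theta=\varepsilon^{1/5},\quad\gamma=4\varepsilon^{4/5},\quad\eta=16\varepsilon^{1/5},\quad M=\lceil\varepsilon^{-6/5}\rceil,\quad n=\lfloor\varepsilon^{-7/5}\rfloor .$$
All conditions hold for small $\varepsilon$. The algorithm inserts at least $\frac n\varepsilon\bigl(\ln\sqrt2-O(\varepsilon^{1/5})\bigr)$ edges in $\bigl(1+O(\varepsilon^{1/5})\bigr)n$ iterations. □

We leave open whether the deterministic bound of Theorem 4 is tight in every normed space.
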